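\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\Tx}{\mathsf{T}}
\newcommand{\Rx}{\mathsf{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Csym}{C_{\mathrm{sym}}}
\newcommand{\Csum}{C_{\mathrm{sum}}}

\begin{document}
\title{Reciprocity Fails for Almost All Gains in a Class of\\ Partially Connected Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the capacity of real Gaussian interference channels with an arbitrary topology, for almost all fixed gains and large power $P$. An integer $d$, which counts certain cycles of cross links, decides how tight the Z-channel outer bounds are. Their gap to capacity is $O(\log\log P)$ if $d=0$, and has exact order $(\log P)^{d/(d+1)}$ otherwise. The coefficient of this term depends on the direction of the links. In particular, for every $\epsilon>0$ there is a topology on which, for almost all gains and all large $P$, transposing the gain matrix lowers both the sum capacity and the symmetric capacity by more than $(\log P)^{1-\epsilon}$. Reciprocity to within a constant gap therefore fails even if a small set of gains is excluded. The converse rests on a dimension-free entropy inequality for polynomial dilates.
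\end{abstract}

\section{Introduction}
\subsection{Motivation}
Kim, Chen and Vishwanath \cite{KCV} determined, to within one bit, the capacity regions of five three-user Gaussian interference channels whose gains are all zero or one. Their outer bounds are of Z-channel type: each sum-rate bound concerns two users joined by a cross link. They asked what happens for general coefficients, and they asked for one scheme that serves all topologies.

Their approximate regions do not depend on which way a cross link points. Channel types 4 and 5 of \cite{KCV} are a directed cycle and its reversal, and both receive the same region. For equal noise variances this is a case of \emph{reciprocity}, the principle that capacity changes little when every transmitter trades places with its receiver. The capacity of larger networks is sensitive to arithmetic coincidences among the gains \cite{EO}, and the accepted remedy is to exclude a small set of gains \cite{NM,OEN}. A cautious form of the principle is therefore that, on each topology, the two directions agree to within a constant gap for most gains.

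This paper shows that even the cautious form is false. We give one scheme for all topologies, and a converse that shows when the Z-channel bounds are loose by a power of $\log P$. The two bounds are sharp enough to distinguish a receiver that hears many transmitters from a transmitter that reaches many receivers.

The mechanism can be described informally. Put $L=\frac12\log P$. To align interference around $d$ independent cycles, one builds each signal from about $m^d$ monomials in the gains. A fraction $1/m$ of the monomials fails to align, which costs about $L/m$ bits. A receiver that adds $\nu$ such signals needs about $\log\nu$ guard bits on every monomial, which costs $m^d\log\nu$ bits. The best $m$ gives a loss of order $(\log\nu)^{1/(d+1)}L^{d/(d+1)}$. Sending one signal to many receivers requires no guard bits. Our main task is to prove that no code, of any block length, avoids this loss.

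\subsection{Related Work}
Reciprocity holds to within a constant gap for the many-to-one and one-to-many channels \cite{BPT}, for the two-user MIMO interference channel \cite{KV}, and for two users with cooperation \cite{PV,WT}. It holds exactly for linear schemes \cite{RPV,GCJ,Jafar}. Kannan, Raja and Viswanath \cite{KRV} record the question for general networks as unresolved. Wired networks can be solvable in one direction only \cite{DZ}.

Motahari \emph{et al.} \cite{Motahari} showed that half a degree of freedom per user is achievable for almost all gains. Our inner bound combines their monomial constellations with the two-slot alignment of Jafar \cite{Jafar}. The conflicting components defined below correspond to Jafar's alignment sets with an internal conflict. Li and \"Ozg\"ur \cite{LO} proved that vector space alignment approaches its limit slowly as the channel diversity grows. Their converse is restricted to vector space schemes.

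Sumset inequalities were brought into interference converses by Etkin and Ordentlich \cite{EO}, and in entropy form by Wu, Shamai and Verd\'u \cite{WSV}. The cost of dilating by an integer is known to be logarithmic in that integer \cite{Bukh,WSV}. Lemma \ref{lem:dilate} treats polynomials, at a cost that is \emph{additive} in the degree and the logarithm of the coefficient sum. Its proof uses the fibring inequality of Gowers, Green, Manners and Tao \cite{GGMT}, and an extremal choice in the manner of Petridis \cite{Petridis} and of \cite{GGMT}. The exponent $1/2$ for $d=1$ parallels the bound $|A+\lambda A|\ge e^{c\sqrt{\log|A|}}|A|$ for transcendental $\lambda$, due to Conlon and Lim \cite{CL}.

\subsection{Main Results}
A \emph{topology} is a loopless directed graph on $K$ users, in which $j\to k$ means that transmitter $j$ is heard at receiver $k$. The channel is
\begin{equation}
Y_k=h_{kk}X_k+\sum_{j\to k}h_{kj}X_j+Z_k,\qquad k=1,\ldots,K.
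\end{equation}
The gains shown are real, nonzero, constant and known to all nodes. They form a matrix $\bH$ whose other entries are zero. The noise $Z_k$ is Gaussian with a fixed variance $N_k>0$, and each input has power at most $P$. We write $\Csum$ for the sum capacity and $\Csym$ for the largest common rate. The \emph{reciprocal} channel has gain matrix $\bH^{\top}$. ``Almost all gains'' refers to Lebesgue measure on the gains of the direct links and of the cross links that are present.

\begin{definition}[cross-link graph]
The cross-link graph has vertices $\Tx_1,\ldots,\Tx_K,\Rx_1,\ldots,\Rx_K$ and an undirected edge $\Tx_j\Rx_k$ for each cross link $j\to k$. Let $\Gamma$ be one of its connected components.
\begin{itemize}
\item $\Gamma$ is \emph{conflicting} if it contains both $\Tx_k$ and $\Rx_k$ for some $k$.
\item Its \emph{cycle rank} $d$ is the number of its edges, minus the number of its vertices, plus one.
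\item Its \emph{fan-in} $\nu$ is the largest degree of one of its receiver vertices.
\end{itemize}
\end{definition}

A conflicting component has $\nu\ge2$ and diameter at least $3$. For such a component, put
\begin{equation}
\Lambda_\Gamma=(\log\nu)^{\frac1{d+1}}L^{\frac d{d+1}},\qquad L=\tfrac12\log P .
\end{equation}
Let $d^*$ be the largest cycle rank of a conflicting component, with $d^*=0$ if there is none. Transposition preserves conflicts, cycle ranks and diameters. It can change the fan-in.

\begin{theorem}[Outer bound]\label{thm:outer}
Let $\Gamma$ be a conflicting component with cycle rank $d\ge1$ and diameter $\rho$. For almost all gains and all sufficiently large $P$,
\[
\Csym\le\frac L2-\frac{c_d}{\rho}\,\Lambda_\Gamma ,
\]
where $c_d>0$ depends only on $d$.
\end{theorem}

\begin{theorem}[Inner bound]\label{thm:inner}
Put $\Lambda_k=\Lambda_\Gamma$ if $\Tx_k$ lies in a conflicting component $\Gamma$ of positive cycle rank, and $\Lambda_k=0$ otherwise. For almost all gains and all sufficiently large $P$, the rates
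\[
R_k=\frac L2-B\Lambda_k-O(\log L),\qquad k=1,\ldots,K,
\]
are simultaneously achievable, where $B$ depends only on $d^*$.
\end{theorem}

Up to constants, the single-user and Z-channel bounds define the region
\begin{equation}
\mathcal R_o=\{(R_1,\ldots,R_K)\in[0,L]^K:\ R_j+R_k\le L\text{ whenever }j\to k\}.
\end{equation}

\begin{theorem}[The gap for every topology]\label{thm:all}
Put $\theta=d^*/(d^*+1)$. For almost all gains, as $P\to\infty$, the capacity region is within $O(L^\theta+\log L)$ bits per user of $\mathcal R_o$, and also of the capacity region of the reciprocal channel. If $d^*\ge1$, then $\Csym=L/2-\Theta(L^\theta)$.
\end{theorem}

The five topologies of \cite{KCV} have no conflicting component. Every three-user topology with a missing cross link has $d^*=0$.

The main result concerns the following topology $\mathcal T_{q,M}$, which has $K=q+3+2M$ users.
\begin{itemize}
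\item Users $1,\ldots,q$ all interfere with one another.
\item Three users form a cycle $\mathsf c_1\to\mathsf c_2\to\mathsf c_3\to\mathsf c_1$, as in type 4 of \cite{KCV}.
\item The two groups are joined by $M$ paths $1\to\mathsf a_i\to\mathsf b_i\to\mathsf c_1$, $i=1,\ldots,M$.
\end{itemize}

\begin{theorem}[Failure of reciprocity]\label{thm:main}
Let $q\ge3$ and $\theta=1-\frac1{(q-1)(q-2)}$. There are $c>0$ and $M_0$, depending only on $q$, with the following property. If $M\ge M_0$, then for almost all gains on $\mathcal T_{q,M}$ and all sufficiently large $P$,
\begin{align*}
\Csum(\bH)-\Csum(\bH^\top)&\ge c\,(\log M)^{1-\theta}L^\theta,\\
\Csym(\bH)-\Csym(\bH^\top)&\ge c\,(\log M)^{1-\theta}L^\theta .
\end{align*}
Both differences are $\Theta(L^\theta)$.
\end{theorem}

For $q=3$ the differences have order $\sqrt{\log P}$. The exponent tends to one as $q$ grows. By Theorem \ref{thm:all}, no topology attains exponent one on a set of gains of positive measure. Since the differences diverge almost everywhere, an outage set that varies with $P$ cannot restore a constant gap either.

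\subsection{Paper Organization and Notation}
Section II proves Theorem \ref{thm:outer}, Section III proves Theorems \ref{thm:inner} and \ref{thm:all}, and Section IV proves Theorem \ref{thm:main}. Section V lists what remains open. The Appendix proves the Diophantine lemma that both bounds use.

Logarithms have base two. Constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, and thresholds in the phrase ``sufficiently large,'' may depend on the topology, the gains and the noise variances. They never depend on $P$ or on the block length $n$. Two rate regions are \emph{within $b$ bits per user} if lowering all coordinates of a point of either one by $b$, stopping at zero, gives a point of the other.

\section{Capacity Outer Bounds}
\subsection{Equivalent Channel}
Fix a spanning tree in each component of the cross-link graph. In a conflicting component, take a breadth-first tree rooted at a receiver of degree $\nu$. Working outward from the root, rescale the inputs and outputs so that every tree edge has gain one. This gives
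\begin{equation}\label{eq:norm}
Y_k=g_kX_k+\sum_{j\to k}\mu_{kj}X_j+Z_k .
\end{equation}
The power limits are now fixed multiples of $P$, and the noise variances are fixed positive numbers. In a component of cycle rank $d$, the edges outside the tree carry gains $\lambda=(\lambda_1,\ldots,\lambda_d)$.

The scale factors depend only on the original gains of the tree edges. By Fubini's theorem, a property that holds for almost all values of the vectors $\lambda$ and the numbers $g_k$ holds for almost all gains. We work with \eqref{eq:norm} from now on.

For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients. Given integers $d,\kappa\ge1$, let $\cP_m$ be the set of integer polynomials in $d$ variables that have degree at most $m$ in each variable and satisfy $\|f\|\le2^{\kappa m}$.

\begin{lemma}\label{lem:dio}
There are $a_d,A_d>0$, depending only on $d$, such that the following hold for every $\kappa$, almost every $\lambda\in\mathbb R^d$, and all $m$ above a threshold that depends on $\kappa$ and $\lambda$.
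\begin{itemize}
\item[(a)] For each $x\in[-m,m]$, some $f\in\cP_m$ has $|x-f(\lambda)|\le2^{-a_d\kappa m^{d+1}}$.
\item[(b)] Every nonzero $f\in\cP_m$ has $|f(\lambda)|\ge2^{-A_d\kappa m^{d+1}}$.
\end{itemize}
\end{lemma}

With a constant that may depend on $\lambda$ and $\kappa$, part (b) follows from a theorem of Mikhailov \cite{Mikhailov}. We need constants that depend on $d$ alone, so the Appendix gives a full proof.

\subsection{Preliminaries: Entropy of Sums}
For random vectors in $\mathbb R^n$, let $\hh$ and $\II$ denote differential entropy and mutual information divided by $n$. Call a vector \emph{regular} if its second moment and differential entropy are finite. Adding an independent vector never lowers $\hh$. For regular $U$ and $V$, define
\[
\Delta(U,V)=\hh(U'+V')-\hh(V')\ge0,
\]
where $U'$ and $V'$ are independent copies of $U$ and $V$. Then $\Delta(xU,xV)=\Delta(U,V)$ for $x\ne0$.

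We recall four standard inequalities; see also \cite{KM}. For independent $U,V,T$ with finite second moments and $V$ regular, the data processing inequality $\II(U;U+V+T)\le\II(U;U+V)$ reads
\begin{equation}\label{eq:sub}
\hh(U+V+T)-\hh(V+T)\le\hh(U+V)-\hh(V).
\end{equation}
Since $\hh(U+T)\le\hh(U+V+T)$, regular vectors satisfy
\begin{equation}\label{eq:tri}
\Delta(U,T)\le\Delta(U,V)+\Delta(V,T).
\end{equation}
If $U,U',V$ are independent and regular, and $U'$ is a copy of $U$, then
\begin{equation}\label{eq:ruzsa}
2\hh(U+V)\ge\hh(U+V,U'+V)=\hh(U-U')+\hh(U+V\mid U-U')\ge\hh(U-U')+\hh(V).
\end{equation}
Finally, if $U,V_1,\ldots,V_t$ are independent, the observations $c_sU+V_s$ are conditionally independent given $U$. Hence
\begin{equation}\label{eq:leak}
\II\Big(U;\sum_{s=1}^t(c_sU+V_s)\Big)\le\sum_{s=1}^t\II(U;c_sU+V_s).
\end{equation}

\subsection{An Inequality for Polynomial Dilates}
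For a regular $S$, an independent copy $S'$ and a real $x$, put
\[
e_x(S)=\hh(S+xS')-\hh(S).
\]
This measures how far $S$ is from being aligned with $xS$.

\begin{lemma}\label{lem:dilate}
Let $S$ be regular, and let $\lambda_1,\ldots,\lambda_d$ be nonzero reals. Let $m\ge1$ and $\ell\ge0$ be integers. If an integer polynomial $f$ has degree at most $m$ in each variable and $\|f\|\le2^\ell$, then
\[
e_{f(\lambda)}(S)\le4(d+1)\Big[(2\ell+2)\,e_{-1}(S)+m\sum_{i=1}^de_{\lambda_i}(S)\Big].
\]
\end{lemma}

\begin{IEEEproof}
Put $\lambda_0=-1$, $m_0=2\ell+2$, $m_1=\cdots=m_d=m$ and $\eta=1/(d+1)$. \emph{Side information} for a regular $U$ is a random vector $W$, of any finite dimension, with $\II(U;W)<\infty$. With $(U',W')$ an independent copy of $(U,W)$, define
\[
e_x(U|W)=\hh(U+xU'\mid W,W')-\hh(U|W),\qquad
\Phi(U|W)=\sum_{i=0}^dm_i\,e_{\lambda_i}(U|W).
\]
These quantities are finite, nonnegative, and unchanged when $U$ is rescaled. Write $\Phi(U)$ when $W$ is constant. The claim is that $e_{f(\lambda)}(S)\le4(d+1)\Phi(S)$.

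\emph{Step 1: the fibring inequality.} Let $(U,W)$ and $(V,\tilde W)$ be independent pairs of this kind, and let primes denote independent copies. Conditionally on all the side information,
\begin{align*}
\hh(U+xU')+\hh(V+xV')
&=\hh\big(U+V+x(U'+V')\big)+\hh\big(U+xU'\mid U+V+x(U'+V')\big)\\
&\ge\hh\big(U+V+x(U'+V')\big)+\hh\big(U+xU'\mid U+V,\,U'+V'\big).
\end{align*}
Under the same conditioning, $\hh(U)+\hh(V)=\hh(U+V)+\hh(U\mid U+V)$. Subtract this identity, and sum over $x=\lambda_i$ with weights $m_i$. The result is
\begin{equation}\label{eq:fib}
\Phi(U+V\mid W,\tilde W)+\Phi(U\mid U+V,W,\tilde W)\le\Phi(U|W)+\Phi(V|\tilde W).
\end{equation}

\emph{Step 2: extremal side information.} Fix $\epsilon>0$. Choose side information $W$ for $S$ such that $\Phi(S|W)+\eta\II(S;W)$ is within $\epsilon$ of its infimum. Since a constant $W$ is allowed, we can also require
\begin{equation}\label{eq:W}
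\Phi(S|W)+\eta\II(S;W)\le\Phi(S).
\end{equation}
For a nonempty finite multiset $\bc=\{c_1,c_2,\ldots\}$ of nonzero reals, let $S_\bc=\sum_sc_sS_s$, where the $(S_s,W_s)$ are independent copies of $(S,W)$. Write $\hh[\bc]$ and $\Phi[\bc]$ for the entropy and the value of $\Phi$ of $S_\bc$, given all the $W_s$. Unions of multisets add multiplicities.

Consider adding one element $c$ to $\bc$. The vector $W^+=(W,(W_s)_s,cS+S_\bc)$ is side information for $S$, and
\[
\II(S;W^+)-\II(S;W)=\hh[\bc\cup\{c\}]-\hh[\bc].
\]
Apply \eqref{eq:fib} with $U=cS$ and $V=S_\bc$, and then use the near-optimality of $W$:
\begin{equation}\label{eq:one}
\Phi[\bc\cup\{c\}]-\Phi[\bc]\le\Phi(S|W)-\Phi(S|W^+)\le\eta\big(\hh[\bc\cup\{c\}]-\hh[\bc]\big)+\epsilon .
\end{equation}
Put $\gamma(\bc)=\hh[\bc]-\hh(S|W)$ and $\phi=\Phi(S|W)+2^{m_0+dm}\epsilon$. Starting from $\{1\}$ and summing \eqref{eq:one}, we get
\begin{equation}\label{eq:tele}
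\Phi[\bc]\le\phi+\eta\gamma(\bc)\qquad\text{if }1\in\bc\text{ and }|\bc|\le2^{m_0+dm}.
\end{equation}

\emph{Step 3: growth of the sums.} A \emph{move of type $i$} replaces $\bc$ by $\bc\cup\lambda_i\bc$. It increases $\gamma$ by the conditional value of $e_{\lambda_i}(S_\bc)$, which is at most $\Phi[\bc]/m_i$. By \eqref{eq:tele}, it multiplies $\phi+\eta\gamma$ by at most $1+\eta/m_i$. Start from $\{1\}$ and make $m_i$ moves of type $i$ for each $i=0,\ldots,d$. The total factor is at most $\exp((d+1)\eta)<3$. The final multiset therefore has $\gamma\le2(d+1)\phi$.

Make the moves of types $1,\ldots,d$ first, and then one move of type $0$. The resulting multiset $\mathbf b$ satisfies $\mathbf b=-\mathbf b$. It contains $\pm\lambda_1^{\alpha_1}\cdots\lambda_d^{\alpha_d}$ for all $\alpha\in\{0,\ldots,m\}^d$. With $t=2^\ell$, the remaining $2\ell+1$ moves produce $2t^2$ copies of $\mathbf b$.

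Let $\psi(N)$ be the value of $\gamma$ on $N\ge1$ copies of $\mathbf b$. This sequence is nonnegative and nondecreasing, and it is concave by \eqref{eq:sub}. Thus
\begin{equation}\label{eq:psi}
\psi(2t^2)\le2(d+1)\phi,\qquad
\psi(2t+1)-\psi(2t)\le\frac{\psi(2t)-\psi(1)}{2t-1}\le\frac{\psi(2t^2)}t .
\end{equation}

\emph{Step 4: absorbing $f(\lambda)S$.} Since $\|f\|\le t$, we can write $f(\lambda)=c_1+\cdots+c_t$ with each $c_s$ either zero or in $\mathbf b$. Let $V_1,\ldots,V_t$ be independent sums, each formed from $2t$ copies of $\mathbf b$, and let $V=\sum_sV_s$. Let $(S',W')$ be a further independent copy of $(S,W)$.

Condition on all the side information. Each $\II(S';c_sS'+V_s)$ is then at most $\psi(2t+1)-\psi(2t)$. By \eqref{eq:leak} and \eqref{eq:psi},
\[
\hh(f(\lambda)S'+V)\le\hh(V)+\psi(2t^2)=\hh(S|W)+2\psi(2t^2).
\]
One summand of $V$ is a copy of $S$ with coefficient one. Dropping the other summands gives
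\[
e_{f(\lambda)}(S|W)\le2\psi(2t^2)\le4(d+1)\phi .
\]

It remains to remove $W$. Since $\II(S+xS';W,W')\le2\II(S;W)$, we have $e_x(S)\le e_x(S|W)+\II(S;W)$. By \eqref{eq:W}, $0\le\II(S;W)\le(d+1)(\Phi(S)-\Phi(S|W))$. Hence
\[
e_{f(\lambda)}(S)\le4(d+1)\big(\Phi(S)+2^{m_0+dm}\epsilon\big).
\]
Let $\epsilon\to0$.
\end{IEEEproof}

\subsection{Z-Channel Bounds}
Let $(R_1,\ldots,R_K)$ be achievable. By Fano's inequality, a long enough code has independent codewords $X_k\in\mathbb R^n$ with $R_k\le\II(X_k;Y_k)+1$ for all $k$. Put $U_j=X_j+\tilde Z_j$, where the $\tilde Z_j$ are new independent standard Gaussian vectors. Each $U_j$ is regular.

For independent white Gaussian vectors $Z,Z'$ that are independent of $X$, inequality \eqref{eq:sub} gives
\begin{equation}\label{eq:noise}
0\le\hh(X+Z+Z')-\hh(X+Z)\le\hh(Z+Z')-\hh(Z).
\end{equation}
So replacing one fixed positive noise variance by another changes an entropy by $O(1)$. We obtain
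\begin{align}
\hh(U_k)&\ge R_k-O(1),\label{eq:low}\\
\Delta(g_kU_k,\mu_{ki}U_i)&\ge R_k-O(1)&&\text{if }i\to k,\label{eq:dec}\\
\hh\Big(\sum_{j\to k}\mu_{kj}U_j\Big)&\le L-R_k+O(1)&&\text{if receiver $k$ has an interferer.}\label{eq:up}
\end{align}
For \eqref{eq:low}, give receiver $k$ all the interfering codewords. For \eqref{eq:dec}, give it all of them except $X_i$. For \eqref{eq:up}, use $\II(X_k;Y_k)=\hh(Y_k)-\hh(Y_k-g_kX_k)$ and $\hh(Y_k)\le L+O(1)$. The single-user bound and \eqref{eq:low}, \eqref{eq:up} give
\begin{equation}\label{eq:Z}
R_k\le L+O(1),\qquad R_j+R_k\le L+O(1)\quad\text{if }j\to k .
\end{equation}

\subsection{Proof of Theorem \ref{thm:outer}}
Let all users have rate $R$. Put $\kappa=\lfloor\log\nu\rfloor\ge1$, and assume that the vector $\lambda$ of $\Gamma$ satisfies Lemma \ref{lem:dio}.

A \emph{partial sum} at receiver $k$ is the sum of $\mu_{kj}U_j$ over a nonempty set of its interferers. By \eqref{eq:low} and \eqref{eq:up}, the entropies of all partial sums lie in one interval of length
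\[
\delta=L-2R+O(1).
\]
In particular,
\begin{equation}\label{eq:pair}
\Delta(V,V')\le\delta\quad\text{for partial sums $V,V'$ over disjoint sets at the same receiver.}
\end{equation}

\emph{Using the fan-in.} All edges at the root of $\Gamma$ are tree edges and have gain one. Place $2^\kappa$ of its interferers at the leaves of a complete binary tree, and assign to each node the sum of the $U_j$ below it. The average entropy of these sums increases by at most $\delta$ from the leaves to the top. At one of the $\kappa$ steps it increases by at most $\delta/\kappa$. So two sibling sums $S$ and $S^*$ satisfy
\[
\hh(S+S^*)-\tfrac12\hh(S)-\tfrac12\hh(S^*)\le\delta/\kappa .
\]
By \eqref{eq:ruzsa},
\begin{equation}\label{eq:doub}
e_{-1}(S)\le2\delta/\kappa .
\end{equation}

\emph{Using the cycles.} If $\Tx_j$ is adjacent to the root, then $\Delta(U_j,S)$ and $\Delta(S,U_j)$ are at most $2\delta$. This follows directly from \eqref{eq:pair} if $U_j$ is not a summand of $S$. Otherwise, pass through $S^*$ and use \eqref{eq:tri}. Each further two edges of the spanning tree add at most $\delta$, again by \eqref{eq:pair} and \eqref{eq:tri}. The depth is at most $\rho$, and $2+(\rho-1)/2\le\rho$. Therefore
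\begin{equation}\label{eq:near}
\Delta(U_j,S)\le\rho\delta,\qquad\Delta(S,U_j)\le\rho\delta\qquad\text{for all }\Tx_j\in\Gamma .
\end{equation}
Let $\Tx_j\Rx_k$ be the edge with gain $\lambda_i$. The vertex $\Rx_k$ also has a tree edge, to some $\Tx_{j'}$ with $j'\ne j$. Hence
\begin{equation}\label{eq:lam}
e_{\lambda_i}(S)\le\Delta(\lambda_iS,\lambda_iU_j)+\Delta(\lambda_iU_j,U_{j'})+\Delta(U_{j'},S)\le3\rho\delta .
\end{equation}

\emph{Using the conflict.} Choose $k$ with $\Tx_k,\Rx_k\in\Gamma$, and a tree edge $\Tx_i\Rx_k$. Write $g=g_k$. By \eqref{eq:dec}, \eqref{eq:tri} and \eqref{eq:near},
\begin{equation}\label{eq:conf}
R-O(1)\le\Delta(gU_k,U_i)\le2\rho\delta+e_g(S).
\end{equation}

\emph{Combining the three.} Let $m$ be the least integer with $a_d\kappa m^{d+1}\ge L$. For large $P$, Lemma \ref{lem:dio}(a) gives $f\in\cP_m$ such that $\xi=g-f(\lambda)$ has $|\xi|\le P^{-1/2}$. Let $S'$ be an independent copy of $S$, and let $Z$ be a new standard Gaussian vector. By \eqref{eq:leak},
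\[
\hh(S+gS')\le\hh(S+Z+gS')\le\hh(S+Z)+e_{f(\lambda)}(S)+\II(S';\xi S'+Z).
\]
The last term is $O(1)$, because $S'$ has power $O(P)$. Also $\hh(S+Z)\le\hh(S)+O(1)$ by \eqref{eq:noise}. Thus $e_g(S)\le e_{f(\lambda)}(S)+O(1)$.

Apply Lemma \ref{lem:dilate} with $\ell=\kappa m$, and insert \eqref{eq:doub} and \eqref{eq:lam}:
\[
e_{f(\lambda)}(S)\le4(d+1)(8+3d\rho)\,m\delta\le12(d+1)^2\rho\,m\delta .
\]
Together with \eqref{eq:conf} and $L/2=R+\delta/2+O(1)$, this gives
\[
L/2\le13(d+1)^2\rho\,m\delta+O(1).
\]
For large $P$ we have $m\le2(L/(a_d\kappa))^{1/(d+1)}$. Also $\kappa\ge\frac12\log\nu$. Hence $\delta\ge3c_d\Lambda_\Gamma/\rho$ for some $c_d>0$ that depends only on $d$. Since $R=L/2-\delta/2+O(1)$ and $\Lambda_\Gamma\to\infty$, the theorem follows.\hfill\IEEEQED

\section{Inner Bound: Arbitrary Topology}
\subsection{Preliminaries: Constellations}
\begin{lemma}\label{lem:const}
Let $\Gamma$ be a conflicting component with cycle rank $d\ge0$ and fan-in $\nu$, and put $\kappa=\lfloor\log\nu\rfloor$. For almost all $\lambda$ and all sufficiently large integers $t$, there are finite sets $\cA_\Gamma(t)\subset[-1,1]$ and $\cU_\Gamma(t)\subset\mathbb R$, both containing zero, with the following properties.
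\begin{itemize}
\item[(a)] $\cU_\Gamma(t)$ contains every sum of at most $\nu$ terms $\mu(x-x')$, where $x,x'\in\cA_\Gamma(t)$ and $\mu\in\{1,\lambda_1,\ldots,\lambda_d\}$.
\item[(b)] $|\cU_\Gamma(t)|\le2^t$ and $\log|\cA_\Gamma(t)|\ge t-B_1\kappa^{1/(d+1)}t^{d/(d+1)}$.
\item[(c)] Every nonzero element of $\cU_\Gamma(t)$ has absolute value at least $2^{-B_1t}$.
\end{itemize}
Here $B_1$ depends only on $d$.
\end{lemma}

\begin{IEEEproof}
Let $m$ be the largest integer with $(m+1)^d(\kappa m+\kappa+2)\le t$. Consider the polynomials of degree less than $m$ in each variable with integer coefficients in $[0,2^{\kappa m})$. Let $s$ be the largest value of $|f(\lambda)|$ among them, and let $\cA_\Gamma(t)$ consist of their values $f(\lambda)/s$. Let $\cU_\Gamma(t)$ consist of the values $f(\lambda)/s$, where $f$ has degree at most $m$ in each variable and integer coefficients of absolute value less than $2^{\kappa m+\kappa+1}$. For $d=0$, all these polynomials are constants.

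Part (a) holds because $\nu<2^{\kappa+1}$. The choice of $m$ gives $|\cU_\Gamma(t)|\le2^t$.

If $d=0$, part (c) holds because $s\le2^t$. If $d\ge1$ and $t$ is large, the polynomials that define $\cU_\Gamma(t)$ lie in $\cP_{2m}$, and $s\le2^{O(m)}\le2^t$. Lemma \ref{lem:dio}(b) then gives (c), since $\kappa m^{d+1}\le t$.

In both cases distinct polynomials in the first family have distinct values, so $\log|\cA_\Gamma(t)|=\kappa m^{d+1}$. The maximality of $m$ gives $t<\kappa(m+4)^{d+1}$. Hence $t-\kappa m^{d+1}\le5^{d+1}\kappa m^d$. Since $m\le(t/\kappa)^{1/(d+1)}$, part (b) follows.
\end{IEEEproof}

Take one integer $B_1$ that works for all $d\le d^*$, and put $B_2=B_1+3$. Suppose that $\Tx_k\in\Gamma$ and $\Rx_k\in\Gamma'$, where both components are conflicting and may coincide. For almost all $g_k$ and all sufficiently large $t$,
\begin{equation}\label{eq:direct}
|g_kx+u|\ge2^{-B_2t}\qquad\text{for all nonzero }(x,u)\in\cU_\Gamma(t)\times\cU_{\Gamma'}(t).
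\end{equation}
For $x=0$ this is part (c). The values of $g_k$ that violate it with $x\neq0$ have measure at most $2^{2t}\cdot2\cdot2^{(B_1-B_2)t}=2^{1-t}$, so the Borel--Cantelli lemma applies.

\subsection{Achievable Scheme}
The separation in \eqref{eq:direct} is too weak for a single constellation to fill the available signal range. We therefore superimpose layers of geometrically decreasing size.

\emph{Layers.} Fix an integer $t_0\ge2B_2$, independent of $P$, such that Lemma \ref{lem:const} and \eqref{eq:direct} hold for all $t\ge t_0$. It will be enlarged once below. Put
\[
L_1=L,\qquad t_i=\lfloor L_i/(2B_2)\rfloor,\qquad L_{i+1}=L_i-t_i .
\]
Let $J$ be the last index with $t_J\ge t_0$. The integers $t_1,\ldots,t_J$ are strictly decreasing, and $L_{i+1}\le(1-\frac1{4B_2})L_i$ for $i\le J$. Consequently
\begin{equation}\label{eq:layers}
J=O(\log L),\qquad\sum_{i=1}^Jt_i=L-O(1),\qquad\sum_{i=1}^Jt_i^{d/(d+1)}\le8B_2L^{d/(d+1)}\quad(d\ge1).
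\end{equation}

\emph{Signals.} One symbol occupies two channel uses. Assign pairwise nonparallel unit vectors $\bw_\Gamma\in\mathbb R^2$, independent of $P$, to the components that are not conflicting. Vectors $\bo_1,\ldots,\bo_J$ in the unit disc are chosen below. Let $\Tx_j\in\Gamma$.
\begin{itemize}
\item If $\Gamma$ is conflicting, the symbol of user $j$ is a tuple $(x_{j,i})_i\in\prod_i\cA_\Gamma(t_i)$, and its signal is $\sum_ix_{j,i}\bo_i$.
\item Otherwise, the symbol is a number $x_j\in2^{-L}\mathbb Z\cap[0,1]$, and the signal is $x_j\bw_\Gamma$.
\end{itemize}
All signals have norm at most $J$. They are amplified by a common factor of order $2^L/J$, chosen to meet every power constraint.

\emph{Choice of the vectors.} We impose two conditions.
\begin{itemize}
\item[(C1)] Let $\Tx_k\in\Gamma$ and $\Rx_k\in\Gamma'$, with both components conflicting. Then $\|\sum_iv_i\bo_i\|\ge2^{-L}$ for every nonzero tuple with $v_i\in g_k\cU_\Gamma(t_i)+\cU_{\Gamma'}(t_i)$.
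\item[(C2)] Let $\Gamma$ be conflicting and $\Gamma'$ not. Then $\sum_iu_i\bo_i$ is at distance at least $2^{-L}$ from the line $\mathbb R\bw_{\Gamma'}$ for every nonzero tuple with $u_i\in\cU_\Gamma(t_i)$.
\end{itemize}
Draw the $\bo_i$ independently and uniformly from the disc. Classify a tuple by the index $i$ of its last nonzero entry. That entry has absolute value at least $2^{-B_2t_i}$. Note that $t_1+\cdots+t_i=L-L_i+t_i$ and $L_i\ge(B_2+2)t_i$.

In (C1) there are at most $2^{2(L-L_i+t_i)}$ such tuples for each $k$. Given the other vectors, each tuple excludes a disc of radius at most $2^{B_2t_i-L}$ for $\bo_i$. Their total failure probability is at most $2^{-2t_i}$.

In (C2) there are at most $2^{L-L_i+t_i}$ such tuples for each pair of components. Each excludes a strip of width at most $2\cdot2^{B_2t_i-L}$. Their total failure probability is at most $2\cdot2^{-t_i}$.

There are at most $K$ receivers and $4K^2$ pairs of components, and $\sum_i2^{-t_i}\le2^{1-t_0}$. For $t_0$ large in terms of $K$, some choice of the vectors therefore satisfies both conditions. Fix it.

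\emph{Decoding.} Take two choices of all the symbols that differ in the symbol of user $k$. We claim that the noiseless outputs at receiver $k$, before amplification, are at distance $\Omega(2^{-L})$. Let $\Tx_k\in\Gamma$ and $\Rx_k\in\Gamma'$. Every interferer of $k$ lies in $\Gamma'$. Using Lemma \ref{lem:const}(a), we distinguish four cases.

\emph{Case i}) Both components are conflicting. The difference is $\sum_i(g_kx_i+u_i)\bo_i$ with some $x_i\ne0$. Apply \eqref{eq:direct} and (C1).

\emph{Case ii}) Only $\Gamma$ is conflicting. The difference is $g_k\sum_ix_i\bo_i$ plus a multiple of $\bw_{\Gamma'}$. Apply (C2).

\emph{Case iii}) Only $\Gamma'$ is conflicting. The difference is $g_kx\bw_\Gamma+\sum_iu_i\bo_i$ with $|x|\ge2^{-L}$. Apply (C2) if some $u_i\ne0$. Otherwise the claim is immediate.

\emph{Case iv}) Neither is conflicting. Then $\Gamma\ne\Gamma'$. The difference is $g_kx\bw_\Gamma$, with $|x|\ge2^{-L}$, plus a multiple of the nonparallel vector $\bw_{\Gamma'}$.

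This proves the claim. After amplification the distance is $\Omega(1/J)$. So the symbol of user $k$ is determined by the received vector together with the noise rounded to a grid of mesh $\Theta(1/J)$. The rounded noise has entropy $O(1+\log J)$.

Use independent uniform symbols and i.i.d.\ random codebooks, and treat interference as noise \cite{EGK}. User $k$ achieves half the mutual information between its symbol and its received vector. This is at least
\[
\frac12\sum_{i=1}^J\log|\cA_\Gamma(t_i)|-O(1+\log J)
\]
if $\Gamma$ is conflicting, and at least $L/2-O(1+\log J)$ otherwise. Now apply Lemma \ref{lem:const}(b) and \eqref{eq:layers}. For $d\ge1$ the loss from $L/2$ is at most $4B_1B_2\Lambda_\Gamma+O(\log L)$. For $d=0$ it is $O(J)=O(\log L)$. This proves Theorem \ref{thm:inner}.\hfill\IEEEQED

\subsection{The Gap}
We prove Theorem \ref{thm:all}. By \eqref{eq:Z}, lowering an achievable tuple by $O(1)$ per user gives a point of $\mathcal R_o$.

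For the other direction, recall that for any graph the polytope $\{x\in[0,1]^K:x_j+x_k\le1\text{ on all edges}\}$ has its vertices in $\{0,\frac12,1\}^K$ \cite{NT}. Take a vertex of $\mathcal R_o$. The users with coordinate $0$ stay silent. A user with coordinate $L$ has only silent neighbors, in either direction, and uses a point-to-point code. The users with coordinate $L/2$ use the scheme above, in which silence is one of the symbols. This achieves the vertex to within $O(L^\theta+\log L)$ bits per user. Time sharing covers the rest of $\mathcal R_o$.

The reciprocal channel has the same $\mathcal R_o$ and the same $d^*$, which gives the comparison between the two directions. The last assertion follows from Theorems \ref{thm:outer} and \ref{thm:inner}.\hfill\IEEEQED

\section{The Gap Between a Channel and Its Reciprocal}
We prove Theorem \ref{thm:main}. The constants $b_1,b_2>0$ below depend only on $q$.

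\subsection{Forward Channel}
The cross-link graph of $\mathcal T_{q,M}$ has one conflicting component. It consists of the transmitters and receivers of users $1,\ldots,q$, together with the leaves $\Rx_{\mathsf a_1},\ldots,\Rx_{\mathsf a_M}$. The other components are
\[
\{\Tx_{\mathsf a_i},\Rx_{\mathsf b_i}\},\quad
\{\Tx_{\mathsf c_1},\Rx_{\mathsf c_2}\},\quad
\{\Tx_{\mathsf c_2},\Rx_{\mathsf c_3}\},\quad
\{\Tx_{\mathsf c_3},\Tx_{\mathsf b_1},\ldots,\Tx_{\mathsf b_M},\Rx_{\mathsf c_1}\}.
\]
The conflicting component has cycle rank $d=q(q-1)-2q+1\ge1$, so $d/(d+1)=\theta$. Its diameter is at most $4$ and its fan-in is $q-1$. It contains only $q$ transmitters. For almost all gains and large $P$, Theorem \ref{thm:inner} therefore gives
\begin{equation}\label{eq:fwd}
\Csym(\bH)\ge\frac L2-b_1L^\theta,\qquad\Csum(\bH)\ge\frac{KL}2-b_1L^\theta .
\end{equation}
The terms $O(\log L)$ depend on $M$, but they are absorbed once $P$ is large.

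\subsection{Reciprocal Channel}
After transposition, receiver $1$ also hears $\mathsf a_1,\ldots,\mathsf a_M$. The conflicting component keeps its cycle rank and diameter, and its fan-in becomes $q-1+M$. By Theorem \ref{thm:outer},
\begin{equation}\label{eq:revsym}
\Csym(\bH^\top)\le\frac L2-b_2(\log M)^{1-\theta}L^\theta .
\end{equation}

Now take an achievable tuple of the reciprocal channel with sum rate $KL/2-D$. Partition the users into blocks: $\{1,\ldots,q\}$, $\{\mathsf c_1,\mathsf c_2,\mathsf c_3\}$, and the pairs $\{\mathsf a_i,\mathsf b_i\}$. Any two users in a block are joined by a cross link. Averaging \eqref{eq:Z} shows that any $r\ge2$ users of one block have sum rate at most $rL/2+O(1)$. Hence $D\ge-O(1)$, and each block $Q$ has sum rate at least $|Q|L/2-D-O(1)$.

Deleting one user from either of the first two blocks leaves at least two users. So every user in those blocks has rate at least $L/2-D-O(1)$.

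Each $\mathsf a_i$ is linked to user $1$, and each $\mathsf b_i$ is linked to $\mathsf c_1$. By \eqref{eq:Z}, their rates are at most $L/2+D+O(1)$. The bound on their block sum then shows that both rates are at least $L/2-2D-O(1)$.

All users thus have rate at least $L/2-2D-O(1)$, and this number cannot exceed $\Csym(\bH^\top)$. By \eqref{eq:revsym},
\begin{equation}\label{eq:revsum}
\Csum(\bH^\top)\le\frac{KL}2-\frac{b_2}2(\log M)^{1-\theta}L^\theta+O(1).
\end{equation}

\subsection{The Gap}
Choose $M_0$ so that $b_2(\log M_0)^{1-\theta}\ge8b_1$. For $M\ge M_0$ and large $P$, comparing \eqref{eq:fwd} with \eqref{eq:revsym} and \eqref{eq:revsum} gives both inequalities of Theorem \ref{thm:main} with $c=b_2/4$. The upper bound $O(L^\theta)$ on both differences follows from Theorem \ref{thm:all}.\hfill\IEEEQED

The conclusion is unchanged if the two directions have different noise variances. It is also unchanged if the reciprocal channel may divide a total power $KP$ freely among its users. Each user then has power at most $KP$, which changes $L$ by only $O(1)$.

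\section{Conclusion}
For almost all fixed gains, the exponent of the gap between capacity and the Z-channel bounds is set by the cycles in the conflicting components of the cross-link graph. Its coefficient also depends on their fan-in. Reversing the links preserves the exponent and can change the coefficient, so the capacities of the two directions can drift apart without bound.

Several questions remain. The constants in Theorems \ref{thm:outer} and \ref{thm:inner} do not match, and the resulting $M_0$ is very large. Exact coefficients would help to identify the smallest topology on which reciprocity fails for almost all gains. Also, our bounds hold for fixed gains and noise variances as $P\to\infty$. They are not uniform in the noise variances, whereas the one-bit bounds of \cite{KCV} are.

\appendices
\section{Values of Integer Polynomials: Proof of Lemma \ref{lem:dio}}
Put $\tau(m)=\kappa m^{d+1}$. The product of a member of $\cP_m$ and a member of $\cP_{m'}$ lies in $\cP_{m+m'}$. In this appendix, thresholds and $O(\cdot)$ terms may depend on $\lambda$ and $\kappa$.

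\emph{Step 1: derivatives are not much larger than values.} For $m\ge1$,
\[
\log|\cP_m|\le(\kappa m+2)(m+1)^d\le3\cdot2^d\tau(m).
\]
Put $b=3\cdot2^d+1$. On almost every line parallel to the $i$th axis, a nonzero $f\in\cP_m$ is a nonzero polynomial with at most $m$ complex roots. On such a line, $|\partial_if|>2^{b\tau(m)}|f|$ is possible only within distance $m2^{-b\tau(m)}$ of a root. These points have length at most $2m^22^{-b\tau(m)}$.

Integrate over a bounded cube and sum over $i$, $f$ and $m$. The sum converges. By the Borel--Cantelli lemma, for almost every $\lambda$ and all large $m$,
\begin{equation}\label{eq:logder}
|\partial_if(\lambda)|\le2^{b\tau(m)}|f(\lambda)|\qquad\text{for all }f\in\cP_m\text{ and all }i.
\end{equation}
Fix such a $\lambda$.

\emph{Step 2: one value of controlled size.} Put $a'=\frac12(2d+4)^{-(d+1)}$ and $b'=a'+b$. We show that for all $m$ at or above some threshold $m_*\ge1$, there is $f_m\in\cP_m$ with
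\begin{equation}\label{eq:window}
2^{-b'\tau(m)}\le|f_m(\lambda)|\le2^{-a'\tau(m)}.
\end{equation}

Let $r=\lfloor m/(d+2)\rfloor$. There are $2^{\tau(r)}$ polynomials of degree less than $r$ in each variable with integer coefficients in $[0,2^{\kappa r})$. Their values at $\lambda$ lie in an interval of length $2^{O(r)}$. For large $m$, two of them have a nonzero difference $f$ with
\[
|f(\lambda)|\le2^{-\tau(r)/2}\le2^{-a'\tau(m)}.
\]
Each divided derivative $\partial^\beta f/\beta!$ has integer coefficients. Its norm is at most $2^{dr}r^d2^{\kappa r}\le2^{\kappa m}$ for large $m$, so it lies in $\cP_m$.

Let $\alpha$ be the exponent of a monomial of largest total degree in $f$. Raise $\beta$ from $0$ to $\alpha$, one unit at a time. The divided derivatives start at $f$ and end at a nonzero integer. Let $f_m$ be the last of them whose absolute value at $\lambda$ is at most $2^{-a'\tau(m)}$. The next one exceeds that bound, and it is $\partial_if_m$ divided by a positive integer. So \eqref{eq:logder} gives \eqref{eq:window}.

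\emph{Step 3: values of every size.} Put $u_0=b'\tau(m_*)$. We show that there is $E$, depending only on $d$, such that for every $u\ge0$ some polynomial $p_u$ satisfies
\begin{equation}\label{eq:pu}
p_u\in\cP_m\text{ for some }m\le E(u/\kappa)^{1/(d+1)},\qquad2^{-u}\le|p_u(\lambda)|\le2^{u_0-u}.
\end{equation}

If $u<u_0$, take $p_u=1$. Otherwise let $m\ge m_*$ be the largest integer with $b'\tau(m)\le u$. Then $b'\tau(m)\ge2^{-(d+1)}u$. By \eqref{eq:window}, the number $u'=u+\log|f_m(\lambda)|$ lies in $[0,(1-\zeta)u]$, where $\zeta=2^{-(d+1)}a'/b'$. Set $p_u=f_mp_{u'}$. The recursion terminates, and the indices of the factors sum to at most
\[
(u/\kappa)^{1/(d+1)}\sum_{i\ge0}(1-\zeta)^{i/(d+1)}.
\]
This proves \eqref{eq:pu}.

\emph{Step 4: part (a).} Given a large $m$, put $u_1=\lfloor\kappa(m/(2E))^{d+1}\rfloor$. Then $p_0,p_1,\ldots,p_{u_1}$ lie in $\cP_{\lfloor m/2\rfloor}$. Given $x\in[-m,m]$, subtract the nearest integer multiple of $p_0(\lambda)=1$. From the remainder subtract the nearest integer multiple of $p_1(\lambda)$, and continue up to $p_{u_1}(\lambda)$.

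The remainder after using $p_u$ has absolute value at most $2^{u_0-u-1}$. So the first multiplier has absolute value at most $m$, and each later one at most $2^{u_0}+1$. The resulting polynomial $f$ has
\[
\|f\|\le\big(m+u_1(2^{u_0}+1)\big)2^{\kappa m/2}\le2^{\kappa m}
\]
for large $m$, and $|x-f(\lambda)|\le2^{u_0-u_1}$. This proves (a) with $a_d=\frac12(2E)^{-(d+1)}$.

\emph{Step 5: part (b).} Fix an integer $s\ge2$ with $s>(d+4)2^{d+1}/a_d$. Put $r=sm$ and $\epsilon=2^{-a_d\tau(r)}$. Suppose that $m$ is large and that a nonzero $f\in\cP_m$ has $|f(\lambda)|<\epsilon^2$.

Apply (a), with $r$ in place of $m$, to the multiples of $3\epsilon$ in $[0,1]$. This gives at least $1/(3\epsilon)$ polynomials $F_i\in\cP_r$ whose values at $\lambda$ are at least $\epsilon$ apart.

Let $G$ range over the polynomials of degree at most $r-m$ in each variable with integer coefficients in $[0,2^{\kappa r})$. Since $|G(\lambda)|\le2^{O(r)}$, we have $|G(\lambda)f(\lambda)|<\epsilon/2$. The polynomials $F_i+Gf$ are therefore all distinct. For different $i$ their values differ, and for the same $i$ they differ because $f\ne0$.

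These polynomials have degree at most $r$ in each variable. Their coefficients have absolute value at most $2^{\kappa(r+m)+1}$. Counting them gives
\[
a_d\tau(r)-2+\kappa r(r-m+1)^d\le(\kappa r+\kappa m+3)(r+1)^d .
\]
Since $(r+1)^d-(r-m+1)^d\le dm(r+1)^{d-1}$, it follows that
\[
a_d\tau(r)-2\le(d+4)\kappa m(2r)^d=\frac{(d+4)2^d}{s}\,\tau(r)<\frac{a_d}2\,\tau(r).
\]
This is false for large $m$. Hence (b) holds with $A_d=2a_ds^{d+1}$.\hfill\IEEEQED

\end{document}
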